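# Automatic Learning with One Feedback Query: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Jain, Ong, Semukhin and Stephan proved that one feedback query per round, together with a memory as long as the longest datum, lets an automatic learner identify any automatic family with Angluin's tell-tale property. This note gives a simpler proof. The learner uses an index of the family as an exact record of the data seen below a moving cut-off, and a single rule updates this record. No candidates are enumerated or tested, and no bound on tell-tale sets is needed. The only outside result used is the closure of automatic relations under first-order definitions.

## 1 Introduction

In Gold's model of inductive inference [5], the members of an unknown language are listed to a learner, whose guesses must settle on a name of that language. Angluin [1] described the learnable indexed families in terms of finite tell-tale sets. Jain, Luo and Stephan [8] asked what happens when finite automata describe both the family and the learner. Such a learner has to forget data, and it fails on some families which have tell-tale sets. It regains full power on *fat* texts, in which every datum recurs infinitely often [8]; see [7] for other kinds of repetitive text.

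A feedback query [11, 12] lets the learner ask whether a given string has already been presented. The main result of Case, Jain, Ong, Semukhin and Stephan [3, Theorem 16] is that one such query per round restores full power on arbitrary texts, even with datum-length memory. Their learner makes repeated passes through the indices. It tests each candidate in two phases, first looking for a tell-tale set among the data and then looking for a datum outside the candidate. Two length bounds, quoted from [9], make these tests fit into the memory. One concerns tell-tale sets and the other concerns indices of finite languages. One could also use the queries to replay old data, much as [4] does with work tapes, but this leaves the main work to the fat-text theorem of [8].

The proof below rests on a different use of the stored index. The learner keeps a string $y$ and an index $\alpha$ such that, below $y$, the language $L_\alpha$ coincides with the set of data seen. One query tells it about $y$ itself. It then keeps the longest known initial part of the data which the family can describe. Each initial part of the target eventually appears in full, and the target's own index describes it. So the record eventually contains any given finite subset of the target, which is all that learning requires.

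Several ingredients come from earlier work. A query pointer and a register for the largest datum are used in [3]. Conjecturing a minimal language containing the data goes back to Angluin [1, 2]. Lemma 5 is a standard pumping argument of the kind used in [8, 9]. As far as I recall, the fat-text learners of [8] also store cut-off members of the family by short indices, and no novelty is claimed for this representation. The contribution here is the update rule which keeps the record exact, and the proof which it yields.

**Outline of the paper.** Section 2 fixes the model, Section 3 shows the rule on an example, and Section 4 proves the theorem. The table compares the two proofs.

| | Proof in [3] | Proof below |
|---|---|---|
| Stored index | candidate under test | record of the data |
| Control | two phases, five branches, repeated passes through the indices | one rule |
| Length bounds | two, quoted from [9] | one, proved in Lemma 5 |
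| Tell-tale sets | bounded and checked by the learner | appear only in the verification |

## 2 Notation and the learning model

Let $\Sigma$ be a finite non-empty alphabet. Strings, including indices, are always compared in length-lexicographic order, written $<$. Through this order $\Sigma^*$ is identified with $\mathbb N$. Thus $0$ is the empty string and $y+1$ is the successor of $y$. The symbol $|y|$ always means the length of the string, so $|y+1|\le |y|+1$. For $A\subseteq\Sigma^*$ put
$$A{\restriction}y=\{w\in A: w<y\}.$$

The *convolution* $\mathrm{conv}(x_1,\dots,x_k)$ is obtained by writing the strings on parallel tracks and padding the shorter ones on the right. Its length is $\max_i|x_i|$. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. The order $<$ is automatic. The following standard fact reflects the closure of regular sets under Boolean operations and projection.

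**Proposition 1 (Hodgson [6]; Khoussainov and Nerode [10]).** *A relation or function which is first-order definable from automatic relations is automatic.*

An *automatic family* $\mathcal L=\{L_\alpha:\alpha\in I\}$ of subsets of $\Sigma^*$ has a regular index set $I$ and an automatic membership relation "$w\in L_\alpha$". We assume $I\neq\emptyset$, since otherwise there is nothing to learn. A language may have several indices.

**Definition 2 (Angluin [1]).** A *tell-tale set* for $L\in\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. The family satisfies *Angluin's tell-tale condition* if each of its members has a tell-tale set.

A *text* for $L$ is a sequence $x_0,x_1,\dots$ of strings and pause symbols $\#$ in which the strings occurring are exactly the members of $L$. Write $E_n=\{x_i:i<n\}-\{\#\}$ for the data seen before round $n$.

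**Definition 3 (Following [3]).** An *automatic learner with one feedback query* starts with a fixed memory string. In round $n$, an automatic function of the memory and $x_n$ selects a string. The learner receives $b=1$ if this string is in $E_n$, and $b=0$ otherwise. An automatic function of the memory, $x_n$ and $b$ then gives the new memory and a hypothesis in $I\cup\{?\}$.

The learner *learns* $\mathcal L$ if, on every text for every $L\in\mathcal L$, it outputs one fixed index of $L$ from some round on. It has *datum-length memory* if its memory before round $n$ has length at most $\ell_n$ plus a constant independent of $n$ and the text. Here $\ell_n$ is the greatest length of a string in $E_n$, or $0$ if $E_n$ is empty.

## 3 An illustrative example

The learner stores $E_n{\restriction}y$ for a cut-off $y$ at which this set agrees with some member of the family. In each round it asks about $y$ and then moves the cut-off to the highest such position up to $y+1$. It never goes beyond the successor of the largest datum.

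**Example 4.** Let the family consist of the intervals $\{w:p\le w\le q\}$, and consider a text for $\{0,1,2\}$ which begins $2,\#,\#,0,\#,1$. The initial cut-off is $0$.

| Datum | Query | Answer | New cut-off | Stored set |
|---|---|---|---|---|
| $2$ | $0$ | no | $1$ | $\emptyset$ |
| $\#$ | $1$ | no | $2$ | $\emptyset$ |
| $\#$ | $2$ | yes | $3$ | $\{2\}$ |
| $0$ | $3$ | no | $2$ | $\{0\}$ |
| $\#$ | $2$ | yes | $2$ | $\{0\}$ |
| $1$ | $2$ | yes | $3$ | $\{0,1,2\}$ |

No interval describes $\{0,2\}$, so the cut-off retreats when $0$ arrives. It advances again once the text has filled the gap.

## 4 Learning with one feedback query

The first step is to check that such records are short. Call $\alpha\in I$ *$y$-least* if no index $\beta<\alpha$ satisfies $L_\beta{\restriction}y=L_\alpha{\restriction}y$.

**Lemma 5.** *For every automatic family there is a constant $c$ such that $|\alpha|\le|y|+c$ whenever $\alpha$ is $y$-least.*

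**Proof.** There are only finitely many sets of strings below $y$, so there are finitely many $y$-least indices, and $\min I$ is among them. Let $f(y)$ be the largest. By Proposition 1, a finite automaton, say with $c$ states, recognises the graph of $f$. If $|f(y)|>|y|+c$, then its accepting run on $\mathrm{conv}(y,f(y))$ repeats a state after the end of $y$. Deleting this loop gives a second value of $f$ at $y$, which is impossible. $\square$

**Theorem 6 (Case, Jain, Ong, Semukhin and Stephan [3, Theorem 16]).** *Every automatic family $\mathcal L=\{L_\alpha:\alpha\in I\}$ which satisfies Angluin's tell-tale condition has an automatic learner with one feedback query per round and datum-length memory.*

**Proof.** For $K\subseteq\Sigma^*$, let $h(K)$ be the least $\beta\in I$ such that $L_\beta$ is inclusion-minimal among the members of $\mathcal L$ containing $K$. Let $h(K)={?}$ if there is no such $\beta$.

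*The learner.* The memory is $\mathrm{conv}(z,y,\alpha)$, initially $\mathrm{conv}(0,0,\min I)$. On datum $x$ the learner queries $y$ and receives the answer $b$. The data which it now knows form the set
$$K=\{w\in\Sigma^*:\ (w<y\wedge w\in L_\alpha)\ \vee\ (w=y\wedge b=1)\ \vee\ w=x\}.$$
It outputs $h(K)$ and stores $\mathrm{conv}(z',y',\alpha')$, where
$$
\begin{aligned}
z'&=\max\{z,\,x+1\}\qquad(z'=z\text{ if }x=\#),\\
y'&=\max\{u\le\min\{y+1,z'\}:\ K{\restriction}u=L_\beta{\restriction}u\text{ for some }\beta\in I\},\\
\alpha'&=\min\{\beta\in I:\ K{\restriction}y'=L_\beta{\restriction}y'\}.
\end{aligned}
$$
These values exist, since $u=0$ always qualifies. The set $K$ is never stored; it abbreviates the displayed formula. Inclusions, equalities, maxima and minima are expressed by quantifying over strings and indices, so the learner is automatic by Proposition 1. (A malformed memory string is treated as the initial one.)

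Fix a text, and let $z_n,y_n,\alpha_n,K_n$ be the values of $z,y,\alpha,K$ in round $n$.

*The memory is short.* By construction, $z_n$ is the least string above all members of $E_n$, we have $y_n\le z_n$, and $\alpha_n$ is $y_n$-least. By Lemma 5, the memory has length at most $|z_n|+c\le\ell_n+1+c$.

*The record is exact.* We show by induction that $L_{\alpha_n}{\restriction}y_n=E_n{\restriction}y_n$. Both sides are empty for $n=0$. If the equation holds for $n$, then $K_n$ consists of $E_n{\restriction}(y_n+1)$ together with $x_n$, unless $x_n=\#$. Hence
$$K_n\subseteq E_{n+1}\qquad\text{and}\qquad K_n{\restriction}u=E_{n+1}{\restriction}u\ \text{ for all }u\le y_n+1. \tag{1}$$
Taking $u=y_{n+1}$ gives the equation for $n+1$. So (1) holds in every round.

*The record grows.* Suppose that the text is for $L\in\mathcal L$, and let $F\subseteq L$ be finite. Let $m$ be the least string above all members of $F$, and choose $t$ with $L{\restriction}m\subseteq E_t$. For $n\ge t$ we have $z_{n+1}\ge m$, and (1) shows that $u=\min\{y_n+1,m\}$ satisfies $K_n{\restriction}u=L{\restriction}u$. Since $L\in\mathcal L$, this $u$ qualifies in the definition of $y_{n+1}$. Thus
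$$y_{n+1}\ge\min\{y_n+1,\,m\}\qquad\text{for all }n\ge t.$$
It follows that $y_n\ge m$ for all $n\ge t+m$. By (1),
$$F\subseteq K_n\subseteq L\qquad\text{for all }n\ge t+m. \tag{2}$$

*The hypotheses converge.* Let $\gamma$ be the least index of $L$. Let $F$ consist of a tell-tale set for $L$ and one element of $L-L_\beta$ for each of the finitely many $\beta<\gamma$ with $L\not\subseteq L_\beta$. Suppose that $F\subseteq K\subseteq L$. Because of the tell-tale set, $L$ is a minimal member of $\mathcal L$ containing $K$. If $\beta<\gamma$ and $K\subseteq L_\beta$, then $L\subsetneq L_\beta$ by the choice of $F$ and $\gamma$, so $L_\beta$ is not minimal. Hence $h(K)=\gamma$. By (2), the learner outputs $\gamma$ in every round from $t+m$ on. $\square$

**Remark 7.** The proof treats empty, finite and infinite targets alike, and the learner converges to the least correct index in the given family. The number $m$ in the last step depends only on $L$ and the family. So the learner converges at most $m$ rounds after all of $L{\restriction}m$ has appeared, however long the other data are.
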